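\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Pro}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\Ex}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\eps}{\varepsilon}

\title{\bf Local Construction of Linear-Size Cluster-Preserving Sparsifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cluster-preserving sparsifier is a sparse reweighted subgraph with the same cluster-structure as its input graph. For a graph with $n$ nodes and $k$ clusters, and a parameter $\tau$ at least a constant times $1/\lambda_{k+1}$, Sun and Zanetti construct one with $O(n\tau\log n)$ edges, using $O(1)$ distributed rounds and $O(n\tau\log n)$ words of communication.

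We show that, for every $r\geq1$, the number of edges can be reduced to $O\left(n(\tau\log n)^{1/r}\right)$ in $O(r)$ rounds, with the same bound on the total communication. Hence a constant number of rounds brings the average degree below any fixed power of $\tau\log n$, and $O(\log\log n+\log\tau)$ rounds give $O(n)$ edges. Our sparsifier keeps the approximation guarantees of Sun and Zanetti. It also preserves every eigenvalue and the conductance of every set, up to a factor of $1\pm\eps$ and an additive error of $\eps/\tau$. We further prove that every $r$-round algorithm needs $\Omega\left(n\tau^{1/(30r)}\right)$ edges, so the trade-off is optimal up to the constant in the exponent when $\tau\geq(\log n)^{\Omega(1)}$.

\vspace{0.4cm}
\textbf{Keywords:} graph sparsification, graph clustering, local distributed algorithms
\end{abstract}

\section{Introduction}

Many large networks consist of groups of nodes that are well connected internally and only loosely connected to each other, and finding these groups is a basic step in understanding such a network. When the nodes themselves carry out the computation, the cost of a clustering algorithm is usually proportional to the number of edges. It therefore pays to discard most edges beforehand, provided that the clusters survive and that every node can make its decisions after inspecting a small neighbourhood. This paper studies how the number of edges that must be kept depends on the radius of that neighbourhood.

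\subsection{Structure of Clusters}

Consider an undirected graph $G=(V,E,w)$ on $n\geq3$ nodes with positive edge weights and no isolated nodes. We write $d_v$ for the total weight of the edges at $v$, and $\vol(S)\triangleq\sum_{v\in S}d_v$. The conductance of a non-empty set $S$ and the $k$-way expansion constant of $G$ are
\[
\phi_G(S)\triangleq\frac{w(S,V\setminus S)}{\vol(S)},\qquad
\rho_G(k)\triangleq\min_{\text{partition }A_1,\dots,A_k}\ \max_{1\leq i\leq k}\phi_G(A_i).
\]
We fix a partition $S_1,\dots,S_k$ attaining the minimum. Let $\lambda_1(G)\leq\dots\leq\lambda_n(G)$ be the eigenvalues of the normalised Laplacian. Since $\rho_G(k+1)\geq\lambda_{k+1}(G)/2$~\cite{LOT}, a large value of
\[
\Upsilon_G(k)\triangleq\frac{\lambda_{k+1}(G)}{\rho_G(k)}
\]
means that $G$ splits much better into $k$ parts than into $k+1$ parts. This gap governs the accuracy of spectral clustering~\cite{PSZ,MS22}, and it is what a sparsifier should preserve.

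\subsection{Our Results}

Sun and Zanetti~\cite[Theorem 1.1]{SZ} prove the following. Given $\tau\geq C/\lambda_{k+1}(G)$, one can compute in $O(1)$ rounds, with $O(n\tau\log n)$ words of communication, a reweighted subgraph $H$ with $O(n\tau\log n)$ edges such that $\phi_H(S_i)=O(k\cdot\phi_G(S_i))$ for all $i$ and $\Upsilon_H(k)=\Omega(\Upsilon_G(k)/k)$. Our first result replaces the average degree $\tau\log n$ by its $r$th root, and sharpens the approximation.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$. There is a distributed algorithm that, given a graph $G$, a number $\tau\geq1$ and an integer $r\geq1$, finishes in $O(r)$ rounds. With probability greater than $0.99$ it exchanges $O(n\tau\log n)$ words in total, and returns a reweighted subgraph $H$ with
\[
O\left(n\cdot(\tau\log n)^{1/r}\right)
\]
edges and the following properties:
\begin{enumerate}
\item For every $1\leq j\leq n$ and every non-empty $S\subseteq V$,
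\[
|\lambda_j(H)-\lambda_j(G)|\leq\eps\left(\lambda_j(G)+1/\tau\right),\qquad
|\phi_H(S)-\phi_G(S)|\leq\eps\left(\phi_G(S)+1/\tau\right).
\]
\item For every $1\leq i\leq k$, $\phi_H(S_i)=O(k\cdot\phi_G(S_i))$.
\item If $\tau\geq1/\lambda_{k+1}(G)$, then $\lambda_{k+1}(H)\geq(1-\eps)\lambda_{k+1}(G)$, and
\[
\Upsilon_H(k)\geq(1-\eps)\cdot\min\left\{\Upsilon_G(k),\ \tau\lambda_{k+1}(G)\right\},\qquad
\Upsilon_H(k)=\Omega(\Upsilon_G(k)/k).
\]
\end{enumerate}
The hidden constants are absolute, apart from a factor of $\eps^{-O(1)}$ in the number of edges and a factor of $\eps^{-2}$ in the number of words.
\end{theorem}

For constant $r$, Theorem~\ref{thm:main} gives every conclusion of~\cite[Theorem 1.1]{SZ} with fewer edges. For example, if the clusters are expanders, so that $\lambda_{k+1}(G)=\Omega(1)$, then $O(1)$ rounds suffice for $O(n\log^{0.01}n)$ edges. Taking $r=\lceil\log(\tau\log n)\rceil$ gives $O(n)$ edges, which for such graphs takes $O(\log\log n)$ rounds. The third property shows that a gap of size up to $\tau\lambda_{k+1}(G)$ is preserved with no loss depending on $k$. We assume nothing about the degrees, the weights or the sizes of the clusters.

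Our second result shows that the exponent has the right order. It relies only on the fact that a graph $H$ with $\lambda_{k+1}(H)>0$ has at most $k$ connected components.

\begin{theorem}\label{thm:lower}
For all integers $k,r\geq1$ and all $n_0\geq\tau\geq1$, there is an unweighted graph $G$ with $n=\Theta(kn_0)$ nodes, $\rho_G(k)=0$ and $\lambda_{k+1}(G)\geq1/\tau$ for which the following holds. No $r$-round algorithm, whatever its communication, returns with probability at least $0.9$ a spanning subgraph of $G$ with at most $k$ components and at most $n\tau^{1/(30r)}/16$ edges.
\end{theorem}

Thus, for $(\log n)^{\Omega(1)}\leq\tau=O(n/k)$, the best average degree achievable in $r\geq2$ rounds is $\tau^{\Theta(1/r)}$, up to a constant factor. We do not know whether the factor $(\log n)^{1/r}$ is necessary for constant $\tau$. The algorithm of~\cite{SZ} retains two advantages. It sends $O(1)$ words over each edge, whereas we bound only the total number of words. It is also fast in practice, whereas our constants are very large and our result is purely asymptotic.

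\subsection{Related Work}

The sparsifier of~\cite{SZ} samples edges according to the degrees of their endpoints, following Spielman and Teng~\cite{ST}. It has since been adapted to similarity graphs~\cite{MS23} and to dynamic graphs~\cite{LS24}, in both cases with a size bound of $n\log n$ or more. Distributed algorithms for spectral sparsification~\cite{KX} have no additive error, but take a poly-logarithmic number of rounds and keep $n\cdot\operatorname{poly}\log n$ edges; see~\cite{BZ} for a recent parallel construction. The linear-size sparsifiers of Batson et al.~\cite{BSS} are computed centrally, and we apply them to local pieces of the graph.

Spectral sparsifiers with an additive error are studied by Calandriello et al.~\cite{CKLV} and by Bansal et al.~\cite{BST}. Our notion of approximation is a degree-weighted form of the one in~\cite{CKLV}. With $O(n\tau\log n)$ edges it follows from routine matrix concentration, and our contribution is to maintain it locally far below that size. The centralised algorithm of~\cite{BST} is the closest to ours in technique. From it we take the splitting of nodes, the reduction of the degree in stages, and a union bound over connected sets that goes back to~\cite{FM,BL}.

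The case $k=1$ is related to finding a sparse expander inside a given one. Becchetti et al.~\cite{BCNPT} do this in $O(\log n)$ rounds for dense regular graphs, and Cruciani~\cite{Cru} extends their result to graphs of minimum degree $\Omega(n)$. An algorithm of Ghaffari and Wang needs $O(\log^*n)$ rounds on dense regular graphs (see~\cite[Section 2]{Cru}). These algorithms return unweighted subgraphs of bounded degree. Ours returns a weighted subgraph of bounded average degree, and accepts every input graph.

Several other ingredients have precedents. Freezing variables before a constraint fails is due to Beck~\cite{Beck}, and our batches of edges are Kuhn's defective edge colouring~\cite{Kuhn}. Our decomposition grows all its sets by one hop at a time, as in Baswana and Sen~\cite{BS}. It uses random thresholds and heavy-tailed sketches in the spirit of~\cite{AKO,Indyk}. The lower bound hides a sparse cut in a graph of large girth, a standard device used for instance in~\cite{LMRRS}.

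\subsection{Organisation}

Section~\ref{sec:pre} fixes the model and collects known tools. Section~\ref{sec:main} presents the algorithm and derives Theorem~\ref{thm:main} from a sampling lemma and a decomposition lemma. These are proved in Sections~\ref{sec:sample} and~\ref{sec:decomp}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:pre}

Every node has an identifier of $O(\log n)$ bits, and knows $n,\tau,r,\eps$ and the weights of its edges. In each round it may send a message of any length to each neighbour. A word holds $O(\log n)$ bits or one real number, such as an edge weight. Graphs have no loops or parallel edges, and logarithms are natural unless a base is shown. The \emph{valency} of a node is its number of neighbours.

Let $\one_S$ be the $0/1$ indicator vector of $S$, and $b_e\triangleq\one_u-\one_v$ for $e=\{u,v\}$. For a weighted graph $J$ let $D_J$ be the diagonal matrix of its degrees $d_v$, and
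\[
L_J\triangleq\sum_ew_eb_eb_e\tr,\qquad M_J\triangleq L_J+D_J/\tau.
\]
We call $J'$ a \emph{$\gamma$-approximation} of $J$ if $-\gamma M_J\preceq L_{J'}-L_J\preceq\gamma M_J$. Comparing diagonal entries and using $\tau\geq1$, we then have
\begin{equation}\label{eq:deg}
(1-2\gamma)D_J\preceq D_{J'}\preceq(1+2\gamma)D_J,\qquad\text{and hence}\qquad M_{J'}\preceq(1+3\gamma)M_J.
\end{equation}
Both $L_J$ and $D_J$ are sums over edges. So if the edges of $J$ are partitioned and every part is replaced by a $\gamma$-approximation, the result is a $\gamma$-approximation of $J$.

We write $\|\cdot\|$ for the Euclidean and the spectral norm. Besides the scalar inequalities of Hoeffding and Azuma, we use the following results.

\begin{lemma}[\cite{Tropp}, Theorems 1.4 and 7.1]\label{lem:tropp}
Let $X_1,X_2,\dots$ be a finite sequence of random symmetric $d\times d$ matrices, and $t\geq0$.
\begin{enumerate}
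\item If the $X_i$ are independent with mean zero, $\|X_i\|\leq R$ and $\|\sum_i\Ex{X_i^2}\|\leq s$, then $\Pro{\|\sum_iX_i\|\geq t}\leq2d\exp\left(-t^2/(2s+2Rt/3)\right)$.
\item If the $X_i$ are martingale differences, and $X_i^2\preceq C_i$ for fixed matrices with $\|\sum_iC_i\|\leq s$, then $\Pro{\|\sum_iX_i\|\geq t}\leq2d\exp\left(-t^2/(8s)\right)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{BSS}]\label{lem:bss}
For any $\gamma\in(0,1)$ and any weighted graph $J$ on $\nu$ nodes, one can find in polynomial time a reweighted subgraph $J'$ with $O(\nu/\gamma^2)$ edges such that $(1-\gamma)L_J\preceq L_{J'}\preceq(1+\gamma)L_J$.
\end{lemma}

\begin{lemma}[\cite{BL}, Lemma 3.3]\label{lem:bl}
Let $Z$ be a symmetric matrix with zero diagonal whose rows have $\ell_1$-norm at most $d$, and let $0<\alpha\leq d$. If $|\one_X\tr Z\one_Y|\leq\alpha\sqrt{|X||Y|}$ for all disjoint sets $X,Y$, then $\|Z\|=O(\alpha(\log(d/\alpha)+1))$.
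\end{lemma}

\section{Cluster-Preserving Sparsifiers}\label{sec:main}

Two examples show what goes wrong if the rate of degree-based sampling is simply lowered. If a small clique is attached to its cluster by a single edge, then that edge is likely to be lost. Even if the graph looks locally like a tree, keeping $o(\log n)$ edges per node can leave some nodes with a badly distorted degree. We handle the first problem by collecting the small dense subgraphs and sparsifying each of them at a single node. We handle the second by letting a node stop the sampling of its edges before its degree drifts too far.

\subsection{Algorithm Description}

Let $C$ be a large absolute constant, $c\triangleq10^{-6}$, and $K\triangleq\lceil C\eps^{-2}\tau\log n\rceil$. The algorithm runs in stages. Each stage has an integer parameter $\Delta\leq K$, from which we define
\[
g\triangleq\lceil\Delta^c\rceil,\qquad\sigma\triangleq g^{-15},\qquad N\triangleq\left\lceil K^{5/4}/\Delta\right\rceil,\qquad\ell\triangleq\frac{\log K}{\log\Delta}.
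\]
The parameter $\Delta$ always exceeds a sufficiently large absolute constant. We use without further comment that $g$ is then large and $g^{50000}\leq\Delta^{1/10}$. Since $K\geq\max\{\Delta,\tau\log n\}$,
\begin{equation}\label{eq:N}
\Delta^{1/4}\leq N\leq K^{5/4},\qquad\Delta N\geq\Delta^{1/4}\log n,\qquad\Delta N^{4/5}\geq\Delta^{1/5}\tau\log n.
\end{equation}
A graph with valencies at most $\Delta$ is \emph{thin} if the $0/1$ adjacency matrix of every induced subgraph on at most $N$ nodes has norm at most $\sigma\Delta$. A stage uses the following two procedures.

\begin{lemma}[Sampling]\label{lem:sample}
Let $J$ be a weighted bipartite graph with $\nu\leq n^2$ nodes and valencies at most $\Delta$, whose nodes know their sides. In $O(\ell)$ rounds, with $O(1)$ words per edge and round, one can compute a reweighted subgraph $J'$ with $\Ex{L_{J'}}=L_J$. If $J$ is thin, then $J'$ has $O(\nu\Delta/g)$ edges in expectation, and is an $O(1/g)$-approximation of $J$ with probability $1-O(n^{-3})$.
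\end{lemma}

\begin{lemma}[Decomposition]\label{lem:decomp}
Let $J$ be a graph with $\nu\leq n^2$ nodes and valencies at most $\Delta$. In $O(\ell)$ rounds, with $O(\nu\Delta K^{1/4})$ words in expectation, one can partition its edges into pieces, an exceptional set and a remainder, such that:
\begin{enumerate}
\item every piece has a centre, which all its edges can reach along known paths of length $O(\ell)$;
\item the numbers of nodes of the pieces sum to at most $\nu\sqrt\Delta$ in expectation;
\item the expected number of exceptional edges is $O(\nu\Delta/g)$;
\item the remainder is thin with probability at least $1-n^{-3}$.
\end{enumerate}
\end{lemma}

The algorithm starts with the sampling scheme of~\cite{SZ}. Each node $u$ selects each of its edges $e$ independently with probability $\min\{1,Kw_e/d_u\}$. An edge selected by at least one endpoint receives weight $w_e/p_e$, where $p_e$ is the probability of this event. We call the resulting graph $H_0$, and set
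\[
\Delta_0\triangleq\min\{K,n\},\qquad\Delta_{i+1}\triangleq\left\lceil\Delta_i^{1-c/2}\right\rceil,\qquad\Delta_*\triangleq\max\left\{K^{1/r},(C/\eps)^{1/c}\right\}.
\]
For $i=0,1,\dots$, the algorithm returns $H=H_i$ if $\Delta_i\leq\Delta_*$. Otherwise it computes $H_{i+1}$ by the following stage with $\Delta=\Delta_i$.

\textbf{The \textsc{Splitting} step:} Orient every edge of $H_i$ towards its endpoint of larger identifier. Each node divides its outgoing edges into as few groups of size at most $\Delta$ as possible, does the same for its incoming edges, and simulates one copy of itself for each group. This gives a bipartite graph $J$ with the same edges as $H_i$.

\textbf{The \textsc{Decomposition} step:} If $\Delta<K^{2/3}$, apply Lemma~\ref{lem:decomp} to $J$. Otherwise declare all of $J$ to be the remainder. In this case $N\leq2\Delta^{7/8}\leq\sigma\Delta$, so $J$ is automatically thin.

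\textbf{The \textsc{Reduction} step:} Every centre collects its piece, applies Lemma~\ref{lem:bss} with $\gamma=1/g$, and sends back the new weights. Exceptional edges are left unchanged, and Lemma~\ref{lem:sample} is applied to the remainder. Merging the copies of each node gives $H_{i+1}$.

\subsection{Analysis of the Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first examine $H_0$. It has at most $\Delta_0n$ edges in expectation, and computing it takes two rounds and $O(1)$ words per selected edge. Let $Y_e\triangleq w_eM_G^{-1/2}b_eb_e\tr M_G^{-1/2}$, so that $\sum_eY_e\preceq I$. Since $M_G\succeq D_G/\tau$, every $e=\{u,v\}$ with $p_e<1$ satisfies
\[
\|Y_e\|\leq\tau w_e\left(1/d_u+1/d_v\right)\leq2\tau p_e/K.
\]
The matrix $M_G^{-1/2}(L_{H_0}-L_G)M_G^{-1/2}$ is the sum over these edges of the independent matrices $(\one[e\in H_0]/p_e-1)Y_e$. By the first part of Lemma~\ref{lem:tropp} with $R=s=2\tau/K$, the graph $H_0$ is an $(\eps/100)$-approximation of $G$ with probability at least $1-n^{-10}$.

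Next consider stage $i$, and suppose that the number $m_i$ of edges of $H_i$ satisfies $\Ex{m_i}\leq\Delta_in$. The graph $J$ has $\nu\leq\min\{2m_i,\,2n+2m_i/\Delta\}$ nodes, so $\nu\leq n^2$ and $\Ex{\nu}\leq4n$. By Lemmas~\ref{lem:bss}, \ref{lem:sample} and~\ref{lem:decomp},
\[
\Ex{m_{i+1}}=O\left(g^2n\sqrt\Delta+n\Delta/g\right)\leq\Delta_{i+1}n,
\]
where the event that the remainder is not thin contributes at most $n^{-3}\cdot n^2$. Hence $H$ has at most $\Delta_*n=O\left(\eps^{-1/c}\,n(\tau\log n)^{1/r}\right)$ edges in expectation.

Stage $i$ takes $O(\log K/\log\Delta_i)$ rounds. Since $\log\Delta_{i+1}\leq(1-c/3)\log\Delta_i$, the total is $O(\log K/\log\Delta_*)=O(r)$. A stage with $\Delta_i\geq K^{2/3}$ uses $O(n\Delta_i)$ words in expectation, and any other stage uses $O(n\Delta_iK^{1/4})$. As $\Delta_{i+1}\leq\Delta_i/2$, the expected total is $O(nK+nK^{11/12})=O(\eps^{-2}n\tau\log n)$.

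We turn to the approximation. Assigning the value $x(v)$ to all copies of $v$ preserves the quadratic forms of both $L$ and $D$, so an approximation of $J$ gives an equally good one of $H_i$. Therefore, with probability $1-O(n^{-3})$, the graph $H_{i+1}$ is an $O(\Delta_i^{-c})$-approximation of $H_i$. There are $O(\log\log n)$ stages, and none unless $n>\Delta_*$. So with probability at least $0.998$ the initial sampling and all stages succeed, and we assume this from now on. The errors $O(\Delta_i^{-c})$ grow at least geometrically and sum to $O(\Delta_*^{-c})\leq\eps/100$. By~\eqref{eq:deg} we have $M_{H_i}\preceq2M_G$ for every $i$. Summing the differences $L_{H_{i+1}}-L_{H_i}$ shows that $H$ is an $(\eps/25)$-approximation of $G$.

Let $\mathcal R_G(x)\triangleq x\tr L_Gx/x\tr D_Gx$. The approximation and~\eqref{eq:deg} give, for every $x\neq0$,
\begin{equation}\label{eq:ray}
|\mathcal R_H(x)-\mathcal R_G(x)|\leq\frac\eps5\left(\mathcal R_G(x)+\frac1\tau\right).
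\end{equation}
The first property follows from the Courant--Fischer theorem and from $\phi_G(S)=\mathcal R_G(\one_S)$.

Without any conditioning on success, $\Ex{L_{H_0}}=L_G$ and $\Ex{L_{H_{i+1}}\mid H_i}\preceq(1+\Delta_i^{-c})L_{H_i}$. Hence $\Ex{L_H}\preceq2L_G$. By Markov's inequality and a union bound, with probability at least $0.998$ we have $w_H(S_i,V\setminus S_i)\leq1000k\cdot w(S_i,V\setminus S_i)$ for all $i$. Together with~\eqref{eq:deg}, this proves the second property.

If $\tau\geq1/\lambda_{k+1}(G)$, then~\eqref{eq:ray} yields
\[
\lambda_{k+1}(H)\geq(1-2\eps/5)\lambda_{k+1}(G),\qquad\rho_H(k)\leq(1+2\eps/5)\max\{\rho_G(k),1/\tau\}.
\]
These two bounds and the second property imply the third. Finally, each of the number of edges and the number of words exceeds $500$ times its expectation with probability at most $0.002$. The total failure probability is at most $0.008$.
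\end{proof}

\section{Sampling Thin Graphs}\label{sec:sample}

In this section we prove Lemma~\ref{lem:sample}. We discard the isolated nodes of $J$. Weights and degrees refer to $J$, and $A$ denotes its $0/1$ adjacency matrix.

\subsection{Algorithm Description}

\textbf{The \textsc{Threshold} step:} Let $q\triangleq\lceil\Delta/g\rceil$ and $\ell_1\triangleq\lceil\log_g(\tau\Delta)\rceil$. Every node sets $\mu_0(v)\triangleq d_v/(\tau\Delta)$, and computes for $0\leq j<\ell_1$
\[
\mu_{j+1}(v)\triangleq\max\Big\{\mu_0(v),\ \text{the $q$th largest of the numbers }\min\{w(u,v),\,g\mu_j(u)\},\ u\sim v\Big\}.
\]
The $q$th largest of fewer than $q$ numbers is taken to be $0$. Let $\mu\triangleq\mu_{\ell_1}$, and define for $e=\{u,v\}$
\[
\widehat w_e\triangleq\min\{w_e,\mu(u),\mu(v)\},\qquad\Lambda_v\triangleq\frac{d_v}\tau+\sum_{e\ni v}\widehat w_e.
\]
An edge is \emph{light} if $\widehat w_e=w_e$, and \emph{heavy} otherwise.

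\textbf{The \textsc{Sampling} step:} Each light edge draws an independent variable $\xi_e$, equal to $g-1$ with probability $1/g$ and to $-1$ otherwise. Each node spreads its edges evenly over $g^4$ classes. The \emph{batch} of an edge is the pair of its classes at its left and right endpoints. We number the batches $1,\dots,T$, where $T\triangleq g^8$. A node has at most $2\Delta/g^4$ edges in any batch. Let $s_v(i)$ be the sum of $\xi_ew_e/\Lambda_v$ over the light edges at $v$ in batches $1,\dots,i$.

\textbf{The \textsc{Freezing} step:} With $\min\emptyset=\infty$, define
\begin{align*}
t_0(v)&\triangleq\min\{i\leq T:\ |s_v(i)|>1/g\},\\
t_{j+1}(v)&\triangleq\min\{i\leq T:\ \text{at least $\Delta/g^{12}$ neighbours $u$ of $v$ have }t_j(u)<i\}.
\end{align*}
Let $\ell_2\triangleq\lfloor\log_g(N/2)\rfloor$, which is positive by~\eqref{eq:N}. Every node computes $t(v)\triangleq\min_{0\leq j<\ell_2}t_j(v)$. A light edge $e=\{u,v\}$ is \emph{frozen} if its batch number exceeds $\min\{t(u),t(v)\}$. We set $\zeta_e\triangleq0$ if $e$ is frozen, and $\zeta_e\triangleq\xi_e$ otherwise. In $J'$ a light edge has weight $(1+\zeta_e)w_e$, and is deleted if this is zero. A heavy edge keeps its weight.

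\subsection{Analysis of the Algorithm}

The algorithm takes $O(\ell_1+\ell_2)=O(\ell)$ rounds, with $O(1)$ words per edge and round. In particular, it does not spend a round on each batch. By induction on $j$, the event $t_j(v)\leq i$ is determined by the variables in batches $1,\dots,i$. So whether an edge is frozen depends only on earlier batches. We order the light edges by batch, breaking ties arbitrarily. In this order the $\zeta_e$ are martingale differences with $|\zeta_e|\leq g$, and consequently $\Ex{L_{J'}}=L_J$.

From now on $J$ is thin. We first show that few edges are heavy or frozen. We then bound the error $L_{J'}-L_J$ against the diagonal matrix $\Lambda$ with entries $\Lambda_v$, and finally strengthen this to a bound against $M_J$.

\begin{lemma}\label{lem:heavy}
There are at most $q\nu$ heavy edges, and $\widehat w_e/\Lambda_v\leq g^2/\Delta$ whenever $v\in e$.
\end{lemma}

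\begin{proof}
If there are more than $q\nu$ heavy edges, they contain a subgraph of minimum valency at least $q$. Let $a$ be the smallest weight in this subgraph. Its nodes have $d_v\geq a$, so by induction they satisfy $\mu_j(v)\geq\min\{a,\,g^ja/(\tau\Delta)\}$. Thus they have $\mu(v)\geq a$, and the edge of weight $a$ is light, a contradiction.

For the second claim it suffices to show $\Lambda_v\geq\Delta\mu(v)/g^2$. If $\mu(v)=\mu_0(v)$, then $\Lambda_v\geq d_v/\tau=\Delta\mu(v)$. Otherwise, as $\mu_j$ is non-decreasing in $j$, there are $q$ neighbours $u$ with $\min\{w(u,v),g\mu(u)\}\geq\mu(v)$. Each of the corresponding edges has $\widehat w_e\geq\mu(v)/g$.
\end{proof}

\begin{lemma}\label{lem:frozen}
Let $F_j\triangleq\{v:t_j(v)<\infty\}$. Then $\Pro{v\in F_j}\leq\exp\left(-g^{j-9}\Delta\right)$ for all $v$ and $0\leq j\leq\ell_2$.
\end{lemma}

\begin{proof}
The terms of $s_v(i)$ are independent, have mean zero, and are at most $g^3/\Delta$ in absolute value. By Hoeffding's inequality, any given node lies in $F_0$ with probability at most $\pi\triangleq2T\exp(-\Delta/(2g^8))$.

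Suppose $v\in F_j$. We construct sets $X_0=\{v\},X_1,\dots,X_j$ such that $X_i\subseteq F_{j-i}$, $|X_i|=g^i$, and every node of $X_{i+1}$ has a neighbour in $X_i$. Given $X_i$ with $i<j$, let $Y$ be the set of its neighbours in $F_{j-i-1}$. If $|Y|<g^{i+1}$, then $|X_i\cup Y|\leq N$, and thinness gives
\[
g^{-12}\Delta|X_i|\leq\one_{X_i}\tr A\one_Y\leq\sigma\Delta\sqrt{|X_i||Y|}\leq g^{-14}\Delta|X_i|,
\]
which is false. Hence we can choose $X_{i+1}\subseteq Y$.

There are at most $\prod_{i=1}^j\binom{\Delta g^{i-1}}{g^i}\leq(\mathrm e\Delta)^{2g^j}$ possible sequences. In each of them, $X_j$ lies on one side of the bipartition, so the events $u\in F_0$ for $u\in X_j$ are independent. Therefore $\Pro{v\in F_j}\leq\left((\mathrm e\Delta)^2\pi\right)^{g^j}\leq\exp(-g^{j-9}\Delta)$.
\end{proof}

For a light edge let $a_e\triangleq\sqrt{w_e}\,\Lambda^{-1/2}b_e$. By Lemma~\ref{lem:heavy}, its two non-zero entries are at most $g/\sqrt\Delta$ in absolute value. The normalised error is
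\[
Z\triangleq\Lambda^{-1/2}(L_{J'}-L_J)\Lambda^{-1/2}=\sum_{e\text{ light}}\zeta_ea_ea_e\tr,
\]
and each edge contributes at most $g^3/\Delta$ in absolute value to any entry of $Z$.

\begin{lemma}\label{lem:Z}
With probability $1-O(n^{-3})$ we have $\|Z\|=O(1/g)$.
\end{lemma}

\begin{proof}
We start with the diagonal. Since $g^{\ell_2}\geq N/(2g)$, Lemma~\ref{lem:frozen} and~\eqref{eq:N} show that $F_{\ell_2}=\emptyset$ with probability at least $1-n^{-3}$. Assume this, fix $v$, and let $i\triangleq\min\{t(v),T\}$. The batches after $i$ contribute nothing to $Z_{vv}$, and batch $i$ contributes at most $2/g$. The earlier batches contribute $s_v(i-1)$ minus the terms of the frozen edges, and $|s_v(i-1)|\leq1/g$.

A frozen edge $\{u,v\}$ in one of these earlier batches has $t_j(u)<i-1$ for some $j<\ell_2$. Moreover $j<T$, since $t_j(u)\geq j+1$. For each $j$ there are fewer than $\Delta/g^{12}$ such neighbours $u$. Otherwise $t_{j+1}(v)\leq i-1<t(v)$, which contradicts the definition of $t(v)$ if $j+1<\ell_2$, and contradicts $F_{\ell_2}=\emptyset$ if $j+1=\ell_2$. So the frozen terms sum to at most $T\cdot(\Delta/g^{12})\cdot(g^3/\Delta)=1/g$, and $|Z_{vv}|\leq4/g$.

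For the off-diagonal part we show that all disjoint sets $X,Y$ satisfy
\begin{equation}\label{eq:disc}
|\one_X\tr Z\one_Y|\leq g^3\sigma\sqrt{|X||Y|}.
\end{equation}
By summing over components and applying the Cauchy--Schwarz inequality, we may assume that $X\cup Y$ induces a connected subgraph of $J$. Let $s\triangleq|X\cup Y|$. If $s\leq N$, then~\eqref{eq:disc} follows from thinness. If $s>N$, then $\one_X\tr Z\one_Y$ is a sum of at most $\Delta\min\{|X|,|Y|\}$ martingale differences bounded by $g^3/\Delta$. By Azuma's inequality, \eqref{eq:disc} fails with probability at most $2\exp(-\sigma^2\Delta s/4)$. There are at most $\nu(\mathrm e\Delta)^s$ connected sets of size $s$, so by~\eqref{eq:N} the total failure probability is at most
\[
\sum_{s>N}2\nu(2\mathrm e\Delta)^s\exp(-\sigma^2\Delta s/4)=O\left(n^2\exp(-\sigma^2\Delta N/8)\right)=O(n^{-3}).
\]
By Lemma~\ref{lem:bl} with $d=g^3$ and $\alpha=g^{-12}$, the off-diagonal part has norm $O(g^{-12}\log g)$.
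\end{proof}

To pass from $\Lambda$ to $M_J$, define
\[
Q\triangleq\Lambda^{-1/2}\Big(\sum_e\widehat w_eb_eb_e\tr+D_J/\tau\Big)\Lambda^{-1/2}.
\]
Then $\Lambda^{1/2}Q\Lambda^{1/2}\preceq M_J$ and $\sum_{e\text{ light}}a_ea_e\tr\preceq Q$. Also $Q\succeq I/(1+\tau)$, because $\Lambda\preceq(1+1/\tau)D_J$. Let $\Pi$ be the projection onto the eigenspaces of $Q$ with eigenvalue at most $1/2$, and let
\[
W\triangleq Q^{-1/2}\Pi,\qquad z_e\triangleq Wa_e,\qquad\text{so that}\quad\sum_{e\text{ light}}z_ez_e\tr\preceq I.
\]
Lemma~\ref{lem:Z} is sufficient on the kernel of $\Pi$. The next lemma shows that the range of $\Pi$ is so spread out that matrix concentration applies to it, even when $\Delta$ is a constant.

\begin{lemma}\label{lem:flat}
Every light edge satisfies $\|z_e\|\leq\omega$, where $\omega\triangleq g^{-6}/\sqrt{\log n}$.
\end{lemma}

\begin{proof}
Fix $v$ and let $f_i\triangleq(A/\Delta)^i\one_v$. This is a non-negative vector with $\|f_i\|_1\leq1$. The set $X$ of coordinates at which $f_i$ or $f_{i+1}$ is at least $2/N$ has size at most $N$, and outside $X$ both vectors have norm at most $\sqrt{2/N}$. Using thinness on $X$ and $\|A\|\leq\Delta$, we obtain
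\[
\|f_{i+1}\|\leq\sigma\|f_i\|+2\sqrt{2/N}.
\]
For $s\triangleq\lceil(\log_gN)/30\rceil$ it follows that $\|f_s\|\leq\sigma^s+6/\sqrt N\leq7/\sqrt N$.

By Lemma~\ref{lem:heavy}, $0\leq I-Q\leq(g^2/\Delta)A$ entrywise. Hence
\[
\|\Pi\one_v\|\leq2^s\|(I-Q)^s\one_v\|\leq(2g^2)^s\|f_s\|\leq7g^{3s}/\sqrt N\leq7g^3N^{-2/5}.
\]
By~\eqref{eq:N}, we conclude that
\[
\|z_e\|^2\leq(1+\tau)\left(\frac{2g}{\sqrt\Delta}\cdot7g^3N^{-2/5}\right)^2\leq\frac{400\,g^8}{\Delta^{1/5}\log n}\leq\omega^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Every edge of $J'$ is heavy, or is frozen, or has $\xi_e=g-1$. By Lemmas~\ref{lem:heavy} and~\ref{lem:frozen}, the expected number of edges of each kind is $O(\nu\Delta/g)$.

It remains to prove that $\|Q^{-1/2}ZQ^{-1/2}\|=O(1/g)$ with probability $1-O(n^{-3})$. Since $\|Q^{-1/2}-W\|\leq\sqrt2$, we have
\begin{equation}\label{eq:three}
\|Q^{-1/2}ZQ^{-1/2}\|\leq2\|Z\|+2\sqrt2\,\|ZW\|+\|WZW\|.
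\end{equation}
Lemma~\ref{lem:Z} bounds the first term. For the last term, $WZW=\sum_e\zeta_ez_ez_e\tr$, and the square of the $e$th summand is at most $g^2\omega^2z_ez_e\tr$. By the second part of Lemma~\ref{lem:tropp}, $\|WZW\|=O(g\omega\sqrt{\log n})=O(1/g)$ with probability $1-O(n^{-3})$.

For the middle term we expand $ZW=\sum_e\zeta_ea_ez_e\tr$ to get
\begin{equation}\label{eq:cross}
(ZW)\tr ZW=\sum_e\zeta_e^2\|a_e\|^2z_ez_e\tr+\sum_e\zeta_e\left(z_ey_e\tr+y_ez_e\tr\right),\qquad y_e\triangleq\sum_{f<e}\zeta_f\langle a_e,a_f\rangle z_f.
\end{equation}
The first sum has norm at most $2g^4/\Delta$. The second is a sum of martingale differences, because $y_e$ depends only on earlier edges. Write $f\sim e$ if the light edges $f\neq e$ share an endpoint. Only these at most $2\Delta$ edges contribute to $y_e$, each with a coefficient of absolute value at most $g^3/\Delta$. Hence
\[
\|y_e\|\leq2g^3\omega,\qquad y_ey_e\tr\preceq\frac{2g^6}\Delta\sum_{f\sim e}z_fz_f\tr,
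\]
the latter by the Cauchy--Schwarz inequality. Since $(X+X\tr)^2\preceq2(XX\tr+X\tr X)$ for every square matrix $X$, the square of the $e$th martingale difference is at most the fixed matrix
\[
C_e\triangleq8g^8\omega^2z_ez_e\tr+\frac{4g^8\omega^2}\Delta\sum_{f\sim e}z_fz_f\tr,\qquad\text{and}\qquad\sum_eC_e\preceq16g^8\omega^2I.
\]
By Lemma~\ref{lem:tropp}, with probability $1-O(n^{-3})$ the second sum in~\eqref{eq:cross} has norm $O(g^4\omega\sqrt{\log n})=O(g^{-2})$. Thus $\|ZW\|=O(1/g)$, and~\eqref{eq:three} completes the proof.
\end{proof}

\section{Distributed Graph Decomposition}\label{sec:decomp}

In this section we prove Lemma~\ref{lem:decomp}; edge weights play no role here. Every node starts a diffusion that is amplified by a factor $\beta$ in each step. On a tree its $\ell_p$-norm decays in spite of the amplification, while on a small dense subgraph it grows. We remove the edges inside random level sets of these diffusions, and charge any growth to the removed edges. Choosing $p$ close to $1$ keeps the communication low.

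\subsection{Algorithm Description}

Let
\[
\delta\triangleq1/100,\qquad p\triangleq1+\delta,\qquad\beta\triangleq g^{62},\qquad B\triangleq2\beta(4\beta)^{1/\delta},\qquad\theta\triangleq gB.
\]
Let $h$ be the least integer with $\beta^{h/2}\geq\theta N^{2\delta}$. Then $h=O(\ell)$. Since $\beta^2\theta^4\leq g^{26000}$,
\begin{equation}\label{eq:h}
\beta^{2h}\leq\beta^2\theta^4N^{8\delta}\leq K^{1/5}.
\end{equation}

\textbf{The \textsc{Growing} step:} We construct edge sets $E(J)=E_0\supseteq E_1\supseteq\dots\supseteq E_h$, and write $A_j$ for the $0/1$ adjacency matrix of $E_j$. For each $0\leq j<h$, every node $z$ draws an independent threshold $t_{z,j}\in(0,1]$ with $\Pro{t_{z,j}\leq t}=t^p$.

The pair $(z,j)$ runs the following process. Start from $\widetilde x_0=\one_z$. For $0\leq i<j$, obtain $\widetilde x_{i+1}$ from $(\beta/\Delta)A_{i+1}\widetilde x_i$ by setting all entries smaller than $t_{z,j}/\beta^h$ to zero. Then let
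\[
\widetilde y\triangleq\left(I+\frac\beta\Delta A_j\right)\widetilde x_j,\qquad P_{z,j}\triangleq\{v:\widetilde y(v)\geq t_{z,j}/2\}.
\]
The set $E_{j+1}$ is obtained from $E_j$ by removing every edge that lies inside $P_{z,j}$ for some $z$. A removed edge joins the piece $(z,j)$ for the smallest such $z$, and $z$ is the centre of this piece.

\textbf{The \textsc{Testing} step:} Let $X\triangleq((\beta/\Delta)A_h)^h$. In one \emph{trial}, each node $z$ draws $\eta_z=\pm\lceil U_z^{-1/(1+2\delta)}\rceil$, with a fair sign and $U_z$ uniform in $(0,1]$. The nodes compute the integer vector $A_h^h\eta$ in $h$ rounds, and thereby $X\eta$. We run $O(\log n)$ independent trials in parallel, with a large enough constant. A node $v$ is \emph{flagged} if $|(X\eta)(v)|\geq\theta$ in at least a tenth of them. The edges of $E_h$ with a flagged endpoint are exceptional, and the other edges of $E_h$ form the remainder.

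\subsection{Analysis of the Algorithm}

We compare the processes with their untruncated versions
\[
x_0^z\triangleq\one_z,\qquad x_{j+1}^z\triangleq\frac\beta\Delta A_{j+1}x_j^z,\qquad y_j^z\triangleq\left(I+\frac\beta\Delta A_j\right)x_j^z.
\]
Notice that $E_j$, $x_j^z$ and $y_j^z$ are determined by the thresholds of the levels before $j$. Each matrix $(\beta/\Delta)A_j$ has operator norm at most $\beta$ on $\ell_1$, $\ell_p$ and $\ell_\infty$. So the process $(z,j)$ satisfies
\[
0\leq y_j^z(v)-\widetilde y(v)\leq(1+\beta)\cdot\frac{\beta^j-1}{\beta-1}\cdot\frac{t_{z,j}}{\beta^h}\leq\frac{t_{z,j}}2,
\]
and therefore
\begin{equation}\label{eq:sandwich}
\{v:y_j^z(v)\geq t_{z,j}\}\subseteq P_{z,j}\subseteq\{v:y_j^z(v)\geq t_{z,j}/2\}.
\end{equation}
The key quantity is $\Psi_j\triangleq\sum_z\|x_j^z\|_p^p$. The following bound does not depend on the number of levels, which is what allows us to reach $O(n)$ edges.

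\begin{lemma}\label{lem:potential}
It holds that $\sum_{j=0}^h\Ex{\Psi_j}\leq4B\nu$.
\end{lemma}

\begin{proof}
For $e=\{u,v\}$ let $\kappa_j(e)\triangleq\sum_z\min\{y_j^z(u),y_j^z(v)\}^p$. Condition on the levels before $j$, and suppose $e\in E_j$. By~\eqref{eq:sandwich} and the independence of the thresholds, $e$ survives into $E_{j+1}$ with probability at most $\mathrm e^{-\kappa_j(e)}$. Since $\kappa\mathrm e^{-\kappa}\leq1-\mathrm e^{-\kappa}$, the conditional expectation of $\kappa_j(e)\one[e\in E_{j+1}]$ is at most the conditional probability that $e$ is removed at level $j$. An edge is removed at most once, so
\begin{equation}\label{eq:charge}
\sum_{j<h}\Ex{\kappa_j(e)\one[e\in E_{j+1}]}\leq1.
\end{equation}

Next we claim that, if $a=(\beta/\Delta)\sum_ia_i$ for at most $\Delta$ non-negative numbers $a_i$, then
\begin{equation}\label{eq:step}
a^p\leq\frac1{2\Delta}\sum_ia_i^p+\frac B\Delta\sum_i\min\{a,a_i\}^p.
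\end{equation}
To see this, write $a^p=(\beta/\Delta)\sum_ia^\delta a_i$. The indices with $a_i\leq a/(2\beta)$ contribute at most $a^p/2$ in total. If $a_i\geq(4\beta)^{1/\delta}a$, then $a^\delta a_i\leq a_i^p/(4\beta)$. For all other indices, $a^\delta a_i\leq(4\beta)^{1/\delta}\min\{a,a_i\}^p$. Rearranging gives~\eqref{eq:step}.

We apply~\eqref{eq:step} with $a=x_{j+1}^z(u)$ and with the numbers $x_j^z(v)$ for $\{u,v\}\in E_{j+1}$. Both $x_{j+1}^z$ and $x_j^z$ are entrywise at most $y_j^z$. Summing over $u$ and $z$ therefore gives
\[
\Psi_{j+1}\leq\frac{\Psi_j}2+\frac{2B}\Delta\sum_{e\in E_{j+1}}\kappa_j(e).
\]
Now sum over $j$, and use~\eqref{eq:charge}, $|E_0|\leq\nu\Delta/2$ and $\Psi_0=\nu$. This yields $\sum_j\Ex{\Psi_j}\leq2(\nu+B\nu)$.
\end{proof}

\begin{lemma}\label{lem:test}
The expected number of flagged nodes is $O(\nu/g)$, and the remainder is thin with probability at least $1-n^{-3}$.
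\end{lemma}

\begin{proof}
Condition on the \textsc{Growing} step. We have $\Ex{|\eta_z|^p}=O(1)$ because $p<1+2\delta$. Averaging over the signs first and using $p\leq2$,
\[
\Ex{|(X\eta)(v)|^p}\leq\Ex{\Big(\sum_zX_{vz}^2\eta_z^2\Big)^{p/2}}=O\Big(\sum_zX_{vz}^p\Big).
\]
We apply Markov's inequality to a single trial, and then to the number of trials that reach $\theta$. This shows that $v$ is flagged with probability $O(\sum_zX_{vz}^p/\theta)$. Since $A_h\leq A_j$ entrywise, $X_{vz}\leq x_h^z(v)$. By Lemma~\ref{lem:potential}, the expected number of flagged nodes is $O(\Ex{\Psi_h}/\theta)=O(\nu/g)$.

For the second claim, call $v$ \emph{dense} if it lies in a set $S$ of at most $N$ nodes on which $E_h$ induces minimum valency at least $\Delta/\sqrt\beta$. Counting the walks from $v$ that stay in $S$ gives $\sum_{z\in S}X_{vz}\geq\beta^{h/2}\geq\theta N^{2\delta}$. By H\"older's inequality, $\sum_z(X_{vz}/\theta)^{1+2\delta}\geq1$. As
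\[
\Pro{X_{vz}|\eta_z|\geq\theta}\geq\min\left\{1,(X_{vz}/\theta)^{1+2\delta}\right\},
\]
some term of $(X\eta)(v)$ has absolute value at least $\theta$ with probability at least $1-1/\mathrm e$. Whatever the other terms are, one of the two signs of this term makes $|(X\eta)(v)|\geq\theta$. So each trial reaches $\theta$ with probability more than $0.3$. By Hoeffding's inequality, all dense nodes are flagged with probability at least $1-n^{-3}$.

In that event, every subgraph of the remainder on at most $N$ nodes has a node of valency less than $\Delta/\sqrt\beta$. Repeatedly deleting such a node orients the subgraph with out-valencies at most $\Delta/\sqrt\beta$. Its adjacency matrix is thus $Y+Y\tr$, where $Y$ has row sums at most $\Delta/\sqrt\beta$ and column sums at most $\Delta$. Its norm is at most $2\Delta\beta^{-1/4}\leq\sigma\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
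The third and fourth statements follow from Lemma~\ref{lem:test}. By~\eqref{eq:sandwich}, the expected size of $P_{z,j}$ given the earlier levels is at most $\|2y_j^z\|_p^p\leq16\beta^2\|x_j^z\|_p^p$. Lemma~\ref{lem:potential} gives $\sum_{z,j}\Ex{|P_{z,j}|}\leq64\beta^2B\nu\leq\nu\sqrt\Delta$, which is the second statement. For the first, in each step of each process a node with a positive value records one neighbour from which it received a positive value. These records lead from any node of $P_{z,j}$ to $z$ in at most $h$ hops.

All processes advance together, in phases $i=0,\dots,h-1$ of two rounds each. In the first round, every process $(z,j)$ with $j\geq i$ sends the non-zero entries of $\widetilde x_i$ along $E_i$, labelled with $z$, $j$ and $t_{z,j}$. Each node then knows which sets $P_{z,i}$ contain it, and reports them to its neighbours in the second round. This determines $E_{i+1}$, and the vectors $\widetilde x_{i+1}$ are computed from the values already received. Including the trials, the algorithm takes $O(h)=O(\ell)$ rounds.

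It remains to count words. In the process $(z,j)$ we have $\|\widetilde x_i\|_1\leq\beta^h$, so $\widetilde x_i$ has at most $\beta^{2h}/t_{z,j}$ non-zero entries. Since $\Ex{1/t_{z,j}}=p/\delta$, the processes send $O(\nu\Delta h^2\beta^{2h})$ words in expectation. Reporting the sets costs $O(\Delta\beta^2B\nu)$ words in expectation. In a trial, each entry of $A_h^i\eta$ is an integer of expected absolute value $O(\Delta^h)$. By Jensen's inequality its expected length is $O(h\log\Delta)=O(\log K)$ bits. So all the trials together need $O(\log K)$ words per edge and round in expectation. By~\eqref{eq:h} and $h=O(\log K)$, the total is $O(\nu\Delta K^{1/4})$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. We attach a small graph to a large one by two edges, in such a way that these two edges look locally like all the others. We use the fact that $[x,2x]$ contains a prime congruent to $1$ modulo $4$ for every $x\geq7$~\cite{Breusch}, and the following construction.

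\begin{lemma}[\cite{LPS}]\label{lem:lps}
For primes $p<q$ congruent to $1$ modulo $4$, there is a connected $(p+1)$-regular graph $X^{p,q}$ with $q(q^2-1)$ or $q(q^2-1)/2$ nodes, girth at least $2\log_pq$, and second largest adjacency eigenvalue at most $2\sqrt p$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $a\triangleq\tau^{1/(30r)}$. If $a<14$, take $k$ disjoint cliques on $\max\{8,\lceil n_0\rceil\}$ nodes each. A spanning subgraph with at most $k$ components has at least $n-k\geq7n/8>na/16$ edges.

Otherwise choose primes $p\in[a/2,a]$, $q_1\in[p^{r+3},2p^{r+3}]$ and $q_2\in[n_0^{1/3},2n_0^{1/3}]$, all congruent to $1$ modulo $4$. Since $p^{3r+9}\leq\tau\leq n_0$, both $Y\triangleq X^{p,q_1}$ and $X\triangleq X^{p,q_2}$ have girth at least $2r+6$. The graph $X$ has $\Theta(n_0)$ nodes, and $Y$ has $s\leq8p^{3r+9}\leq8n_0$ nodes. Delete an edge $\{x,x'\}$ from $X$ and an edge $\{y,y'\}$ from $Y$, and add $\{x,y\}$ and $\{x',y'\}$. The resulting graph $G_0$ is $(p+1)$-regular and has girth at least $2r+6$. Let $G$ consist of $k$ disjoint copies of $G_0$. Then $\rho_G(k)=0$ and $\lambda_{k+1}(G)=\lambda_2(G_0)$.

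To bound $\lambda_2(G_0)$, take any vector $f$, let $\mathcal E\triangleq f\tr L_{G_0}f$, and let $\bar f$ be the mean of $f$ on $X$. All valencies of $Y$ are even, so $Y$ has no bridge. Hence $x$ is joined in $G_0$ to each $v\in V(Y)\cup\{x'\}$ by a path of length at most $s+1$, which gives $(f(v)-f(x))^2\leq(s+1)\mathcal E$. In particular $f\tr L_Xf\leq(s+2)\mathcal E$. Since $p+1-2\sqrt p\geq1$, it follows that $\sum_{v\in V(X)}(f(v)-\bar f)^2\leq(s+2)\mathcal E$. Each $v\in V(Y)$ then has $(f(v)-\bar f)^2\leq(4s+6)\mathcal E$. Altogether $\sum_v(f(v)-\bar f)^2\leq8s^2\mathcal E$, and
\[
\lambda_2(G_0)\geq\frac1{8(p+1)s^2}\geq\frac1{1024\,p^{6r+19}}\geq p^{-30r}\geq\frac1\tau.
\]

An algorithm must work for every assignment of identifiers and every ordering of the edges at each node, so we may choose both uniformly at random. The nodes within distance $r+1$ of any edge induce the same tree. Therefore an $r$-round algorithm keeps every edge with the same probability $\pi$. Suppose it succeeds with probability at least $0.9$. A successful output contains one of the two added edges in the first copy of $G_0$, so $2\pi\geq0.9$. A successful output also has at most $na/16\leq|E(G)|/4$ edges, so $\pi\leq0.9/4+0.1<0.45$. This is a contradiction.
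\end{proof}

\end{document}
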